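# A Direct Proof of the Convexity Cut Theorem for the Generalized Lattice Point Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized lattice point problem is a linear program whose solution must make at least $q$ linearly independent constraints of a given polyhedron active. Glover and Klingman showed that if a basic feasible solution of the linear relaxation violates this requirement, then the constraints of that polyhedron which are inactive there define a region from which a convexity cut can be derived, whether or not the solution is degenerate. Their 1970 proof uses basis exchange and a sequence of degenerate pivots. We prove the full theorem in a few lines from the definition of feasibility, without tableaus, pivots or any theorem of linear algebra. The same argument applies to the larger regions that their report obtains by partitioning the constraints.

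## 1. Introduction

The generalized lattice point (GLP) problem, which is due to Charnes, asks for the best point of one polyhedron among those lying on a low-dimensional face of another. Mixed 0-1 programming is a special case.

Glover and Klingman [5] treated the problem with the convexity cuts of Tui [11], Young [12], Balas [1] and Glover [4]. Such a cut calls for a convex set whose interior contains the current solution and no feasible point. The main theorem of [5] supplies this set, even under degeneracy. Later work on the problem and its disjunctive relatives includes Cabot [3], Glover, Klingman and Stutz [6], Sherali and Shetty [10], and Sherali and Sen [9].

The proof in [5] has three stages. Feasibility is translated into the existence of a tableau with $q$ suitable nonbasic variables. A "reverse" form of the basis exchange theorem is then used to pivot these variables out of the current basis, which gives a lemma: some slack that is now positive must vanish at any given feasible point. Finally, the lemma is transferred to the desired set through an auxiliary intersection of half spaces.

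The proof given here needs none of these constructions. Linear independence is a property of the rows of the constraint matrix and does not depend on the point being examined. A set of rows that certifies one point therefore certifies every other point of the relaxation at which those rows are active. This observation is the whole proof.

The theorem, and the idea of looking for a positive slack that must vanish, belong to Glover and Klingman. Comparing points by their active constraints is a standard device of polyhedral theory [8, Chapter 8]. Our contribution is only to show that this comparison replaces the pivoting argument entirely. We know of no proof as short, but the one we have compared in detail is that of the 1970 report.¹

The proof is in Section 4 and depends only on the definitions of Section 2. The other sections relate it to the cuts.

## 2. Problem Statement

Let $A$ and $D$ be real matrices with $n$ columns, let $D^i$ denote row $i$ of $D$, and let $0\le q\le \operatorname{rank} D$. Introduce the slacks

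$$u=d-Dx,\qquad v=b-Ax,\qquad y=\binom{u}{v}.$$

As in [5], the conditions $x\ge 0$ are included among $u\ge0$ and $v\ge 0$, so that $y$ determines $x$. Let $L$ be the affine space of all vectors $y$ obtained as $x$ ranges over $\mathbb R^n$. The *relaxed problem* is to minimize $cx$ over the points $y\in L$ with $y\ge0$.

Call a set $I$ of row indices *admissible* if it has $q$ elements and the rows $D^i$, $i\in I$, are linearly independent. The *GLP problem* is to minimize $cx$ over

$$S=\{y\in L:\ y\ge 0,\ \text{and there is an admissible } I \text{ with } u_i=0 \text{ for all } i\in I\}. \tag{1}$$

This is the definition given in Section 2 of [5], where the last condition is the stated meaning of "$x$ lies on an $n-q$ dimensional face" of $Q=\{x: Dx\le d\}$.

## 3. Convexity Cuts: Preliminaries

A tableau for the relaxed problem describes $L$ in the form

$$y=B_0-Bt,$$

where the nonbasic variables $t_1,\dots,t_n$ are components of $y$. The tableau is primal feasible if $B_0\ge0$. When $B_0\notin S$, we want an inequality that excludes $B_0$ and retains all of $S$.

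The convexity cut method constructs one from a convex set $R$ whose interior contains $B_0$ and misses $S$. The set $\{y:u\ge0\}$ does not in general qualify, because $B_0$ lies on its boundary as soon as one component of $u$ vanishes there.

## 4. Determining the Convex Set

The theorem of [5] removes this difficulty by discarding the constraints whose slacks vanish. We state it for an arbitrary point $y'$ of the relaxed problem. The original statement is the case $y'=B_0$.

**Theorem** (Glover and Klingman). *Let $y'=\binom{u'}{v'}\in L$ satisfy $y'\ge0$ and $y'\notin S$, and put $M=\{i:u_i'\ne0\}$. Then*

$$R=\{y:\ u_i\ge0 \text{ for all } i\in M\}$$

*is a convex set whose interior contains $y'$ and contains no point of $S$.*

**Proof.** The set $R$ is an intersection of finitely many coordinate half spaces, so it is convex and its interior is $\{y: u_i>0 \text{ for all } i\in M\}$.² This contains $y'$, since $y'\ge0$.

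Let $y^*\in S$, and take an admissible $I$ with $u_i^*=0$ for all $i\in I$. If $u'$ also vanished throughout $I$, then $y'$ would belong to $S$ by (1). Hence some $k\in I$ lies in $M$. Since $u_k^*=0$, the point $y^*$ is not interior to $R$. ∎

No assumption of nondegeneracy or boundedness has been made. The proof also shows why degeneracy is harmless: it asks which slacks are zero, and never which are basic.

## 5. Implementation of the Cut

For completeness we derive the cut itself. The calculation is the usual one for a disjunction, as in Owen [7] and Balas [2].

Take $y'=B_0\ge0$ with $B_0\notin S$. Write the tableau row of $u_i$ as $u_i=u_i'-\sum_j b_{ij}t_j$, and set

$$a_j=\max\bigl(\{0\}\cup\{b_{ij}/u_i':\ i\in M\}\bigr),\qquad j=1,\dots,n.$$

A point of $S$ has $t\ge0$ and, by the theorem, has $u_k=0$ for some $k\in M$. Dividing row $k$ by $u'_k>0$ gives $1=\sum_j (b_{kj}/u_k')\,t_j\le\sum_j a_jt_j$. Thus

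$$\sum_{j=1}^n a_jt_j\ \ge\ 1 \tag{2}$$

holds throughout $S$. It fails at $B_0$, where $t=0$. This is the cut of [5], whose step lengths are $t_j^*=1/a_j$, with $t_j^*=\infty$ when $a_j=0$.

## 6. Special Structures and Strengthened Cuts

The proof of the theorem did not use the meaning of the word "admissible". It therefore remains valid, word for word, when any fixed family of index sets is declared admissible in (1). The family of all $q$-element sets gives the quasi-GLP problem of [5, Section 7].

Returning to the GLP problem, we note that the last step of the proof needed only that $M$ meets every admissible set. A smaller set with this property serves equally well.

**Corollary.** *Let $y'$ and $M$ be as in the theorem. Suppose $N\subseteq M$ and the rows $D^i$, $i\notin N$, have rank less than $q$. Then the interior of $\{y:u_i\ge0 \text{ for all } i\in N\}$ contains $y'$ and no point of $S$. If $y'=B_0$, then (2) remains valid with $N$ in place of $M$, and the resulting cut is at least as strong for $t\ge 0$.*

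**Proof.** The interior is given by $u_i>0$, $i\in N$, so it contains $y'$. By the rank condition every admissible set meets $N$, so every point of $S$ has $u_k=0$ for some $k\in N$. This excludes $S$ from the interior and is all that the derivation of (2) requires. Replacing $M$ by $N$ cannot increase any $a_j$. ∎

The partitioning rule of [5, Section 7] is an instance. There the rows of $D$ are split into $D'$, of rank $q'<q$, and $D''$. Expressed in terms of rank, the rule assumes that the rows of $D''$ active at $y'$ have rank less than $q-q'$. Let $N$ index the inactive rows of $D''$. The rows outside $N$ then have rank less than $q'+(q-q')=q$, and the corollary applies.

## 7. Example

We revisit the degenerate step in the example of [5, Section 8, Table 3]. Here $n=q=2$ and

$$u_1=1-\tfrac12x_1+x_2,\qquad u_2=-2+2x_1+x_2,\qquad u_3=9-\tfrac52x_1+x_2 .$$

The nonbasic variables are two components of $v$, namely $t_1=x_1+\tfrac12x_2-2$ and $t_2=\tfrac12x_1+x_2-1$. The current point is $x'=(2,0)$, and

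$$u_1=0-\tfrac43t_1+\tfrac53t_2,\qquad u_2=2+2t_1,\qquad u_3=4-4t_1+3t_2 .$$

Thus $u_1$ is basic at level zero, and $M=\{2,3\}$. The admissible sets are $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$. Each meets $M$, so every feasible point has $u_2=0$ or $u_3=0$. Formula (2) gives $a_1=1$ and $a_2=0$, that is, $t_1\ge1$. This is "Cut Two" of [5].

## Footnotes

¹ The full texts of the 1973 journal version of [5] and of [3, 6, 9, 10] were not available to us. An argument this elementary may have been noticed there or elsewhere, and we do not claim priority for the underlying observation.

² Interiors are taken in the space of all vectors $y$. The same strict inequalities describe the interior of $R\cap L$ relative to $L$. They are plainly sufficient. Conversely, if $y\in L$ has $u_k=0$ for some $k\in M$, then for every $\varepsilon>0$ the point $y+\varepsilon(y-y')\in L$ has $u_k=-\varepsilon u_k'<0$ and lies outside $R$. The theorem and the corollary therefore hold under either reading.

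## Bibliography

[1] Balas, E. "Intersection Cuts: A New Type of Cutting Planes for Integer Programming," *Operations Research* 19 (1971), 19–39.

[2] Balas, E. "Disjunctive Programming," *Annals of Discrete Mathematics* 5 (1979), 3–51.

[3] Cabot, A. V. "On the Generalized Lattice Point Problem and Nonlinear Programming," *Operations Research* 23 (1975), 565–571.

[4] Glover, F. "Convexity Cuts and Cut Search," *Operations Research* 21 (1973), 123–134.

[5] Glover, F. and Klingman, D. "The Generalized Lattice Point Problem," Research Report CS 37, Center for Cybernetic Studies, The University of Texas, August 1970. Journal version: *Operations Research* 21 (1973), 141–155. Section and table numbers refer to the report.

[6] Glover, F., Klingman, D. and Stutz, J. "The Disjunctive-Facet Problem: Formulation and Solution Techniques," *Operations Research* 22 (1974), 582–601.

[7] Owen, G. "Cutting Planes for Programs with Disjunctive Constraints," *Journal of Optimization Theory and Applications* 11 (1973), 49–55.

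[8] Schrijver, A. *Theory of Linear and Integer Programming.* Chichester: Wiley, 1986.

[9] Sherali, H. D. and Sen, S. "On Generating Cutting Planes from Combinatorial Disjunctions," *Operations Research* 33 (1985), 928–933.

[10] Sherali, H. D. and Shetty, C. M. *Optimization with Disjunctive Constraints.* Berlin: Springer, 1980.

[11] Tui, H. "Concave Programming Under Linear Constraints," *Soviet Mathematics* 5 (1964), 1437–1440.

[12] Young, R. D. "Hypercylindrically Deduced Cuts in Zero-One Integer Programs," *Operations Research* 19 (1971), 1393–1405.
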